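# A Clearance Threshold for Polynomial-Time Near-Optimal Multi-Robot Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for multi-robot optimal control are commonly stated against the best plan that keeps some margin. This paper determines, up to constant factors, how much margin makes such a guarantee attainable in polynomial time. We consider $N$ balls of diameter $w$ in $\mathbb R^d$, $d\ge2$, whose positions are flat outputs, with convex input limits, Lipschitz costs, and robot-specific moving obstacles over $T$ time windows. The benchmark plan keeps a margin $\rho$ in every individual constraint and a distance $s\le\rho$ between robots, and its derivatives are at most a fixed multiple of $\rho$. When the robots start $\rho$ apart and $s/w$ exceeds a large constant, the threshold is

$$(\rho/w)^d\,\log(s/w)\;\asymp\;\log T ,$$

whatever the size of the team. Above it, a decentralized negotiation with $\lceil\log T\rceil$ tree searches per robot returns a collision-free plan whose total cost exceeds the benchmark by $O(\rho)$ per robot and window. Below it, no polynomial-time algorithm always finds even a feasible plan, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. For bounded $s/w$, that task is NP-hard.

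## I. Introduction

This paper studies when a team of robots with nonlinear dynamics can reach a near-optimal joint plan with polynomial computation. Existing guarantees fall into two groups. Planners that approach the joint optimum among obstacles take time exponential in the number of robots. Planners with polynomial running time lose a constant factor in cost and do not treat higher-order dynamics.

Deshpande, Edwards, and How [1] recently proposed a way between the two. They prove that trees grown separately by differentially flat robots, under suitable local constraints, contain a joint plan of cost at most

$$\Phi(z)+L_\Phi\,\rho . \tag{1}$$

Here $z$ is any smooth plan with margin $\rho$, and $L_\Phi$ is a Lipschitz constant of the joint cost $\Phi$. The local constraints depend on $z$, so the robots search for this plan by negotiating rents on the shared space. The resulting guarantee [1, Prop. 5] assumes an initial feasible plan, applies once the negotiation has become quiescent, and adds to (1) a gap $\Gamma$ that is computed afterwards. Neither the gap nor the length of the negotiation is bounded in advance.

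We show that one number decides whether (1) can be attained efficiently. Let $w$ be the diameter of the robots. Let the benchmark plan keep a margin $\rho$ in the individual constraints and a distance $s$ between robots, and define

$$H:=(\rho/w)^d\,\log(s/w). \tag{2}$$

Under the assumptions of Section III, and for $s/w$ above a constant, the problem is tractable when $H$ exceeds a large multiple of $\log T$. It is intractable when $H$ is below a small multiple of $\log T$. Two cases are of particular interest.

- With a single margin $s=\rho$, as in [1], the threshold is $\rho/w\asymp(\log T/\log\log T)^{1/d}$.
- If the benchmark robots may pass within a fixed large number of diameters of each other, it is $\rho/w\asymp(\log T)^{1/d}$.

The team size appears in neither expression.

The algorithm divides coordination into two tasks. Rents only limit the number $K$ of robots that share a cell of side $\rho$. A geometric construction, which we call *weaving*, then separates these robots by perturbing their trajectories within the margins. By volume, $K$ robots in one cell cannot be kept more than about $\rho K^{-1/d}$ apart. Weaving attains this order at every instant, for dynamics of any order, although the robots cross the cell in different directions.

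The contributions are the following.

- **A negotiation with a guarantee known in advance.** Above the threshold, the robots attain (1) for the sum of costs with $\lceil\log T\rceil$ tree searches each. They need no initial feasible plan, and the expected work of a robot does not grow with $N$ (Theorem 1).
- **Volume-optimal collision removal.** Trajectories from a common lattice with at most $K$ robots per cell can be separated to distance $\Omega(\rho K^{-1/d})$, by perturbations that are small in every derivative up to the input (Proposition 4).
- **A matching lower bound.** Below the threshold, feasibility alone is intractable for integrator chains with robot-specific moving obstacles (Theorem 2). With tethers between the robots, it is NP-hard even for $w=0$ (Proposition 5).

Section II discusses related work and Section III states the problem. Section IV constructs the single-robot search, Section V develops the negotiation, and Section VI gives the lower bounds. Section VII concludes. All proofs are in the Appendix.

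## II. Related Work

### A. Multi-Robot Planning with Guarantees

Tensor roadmaps are near-optimal relative to plans with clearance, at a size exponential in $N$ [3]. Agarwal, Holmgren, and Steiger [4] obtain a $(1+\varepsilon)$-approximation of total path length relative to robots inflated by $1+\varepsilon$, in polynomial time for constant $N$. These results need less margin than ours, but they do not scale with the team.

For unbounded $N$, constant-factor approximations are known under separation assumptions, for makespan without obstacles [5] and for total length among static obstacles [6], [7]. Li, Zhang, and Zardini [8] reduce double-integrator planning to a lattice problem, prove that enough clearance makes a lattice plan exist, and search for it with multi-agent path finding solvers. We know of no earlier polynomial-time guarantee of the form (1) for an unbounded team with dynamics and obstacles.

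### B. Prices and Rounding

Prices on space and time drive branch-and-cut-and-price for path finding [9] and the negotiation of [1]. Our rents adapt the exponential prices of online routing [10] and multicommodity flow [11]. We add a spatially weighted analysis that removes the dependence on $N$.

The selection step is randomized rounding [12] combined with the algorithmic local lemma [13]. The resulting dependence of congestion on path length is known [14]. Corollary 1 uses the filtering of Lin and Vitter [15]. These tools bound the load of a cell, but the robots in it still collide.

### C. Lattices, Formations, and Hardness

Exact search on a state lattice goes back to Donald, Xavier, Canny, and Reif [16]. Our lattice tree takes the place of the dispersive tree of [2], and we analyze it with Schoenberg's spline approximation [17]. One move of the weaving construction uses the observation of Turpin, Michael, and Kumar [18] that least-squares assignments give separated straight motions.

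Reductions from label cover to congestion problems appear in [19], [20], the latter with a gap of order $\log n/\log\log n$. Our reduction follows their idea of turning disagreement into congestion, and adapts it to the two geometric margins.

## III. Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Logarithms are natural. Agent $i\in\{1,\dots,N\}$ is a ball of diameter $w>0$ centered at $z^i(t)\in\mathbb R^d$, with $d\ge2$. Its position is a flat output of order $q\ge1$, so its state is described by

$$\operatorname{jet}z^i:=(z^i,\dot z^i,\dots,z^{i\,(q-1)}).$$

For an integer horizon $T\ge2$, we consider the following problem over curves $z^i\in W^{q,\infty}([0,T];\mathbb R^d)$:

$$
\begin{aligned}
\min\quad&\Phi(z):=\textstyle\sum_i J_i(z^i)\\
\text{s.t.}\quad&\operatorname{jet}z^i(0)=\xi_i,\\
&\phi_i\bigl(\operatorname{jet}z^i(t),z^{i\,(q)}(t)\bigr)\ge0&&\text{for a.e. }t,\\
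&g_{i,n}\bigl(\operatorname{jet}z^i|_{[n,n+1]}\bigr)\ge0&&0\le n<T,\\
&|z^i(t)-z^j(t)|\ge w&&\text{for all }t\text{ and }i\ne j .
\end{aligned}\tag{3}
$$

This is the flat formulation of [1], with separation as the joint predicate. Fix a margin $\rho>0$. We assume the following.

(i) **Dynamics:** Each $\phi_i$ is $1$-Lipschitz in the maximum norm. The set $\{v:\phi_i(\xi,v)\ge r\}$ is convex for every jet $\xi$ and every $r>0$.

(ii) **Individual predicates:** Each $g_{i,n}$ is $1$-Lipschitz in the supremum distance between jet curves.

(iii) **Costs:** $J_i(z^i)=\sum_{n<T}\varrho_{i,n}(\operatorname{jet}z^i|_{[n,n+1]})$, where each $\varrho_{i,n}$ is $L$-Lipschitz in the same distance and $L>0$. We put $L_\Phi:=NTL$.

(iv) **Initial positions:** The agents start at pairwise Euclidean distance at least $\rho$.

The predicates and costs may be nonconvex, time-varying, and different for each agent.

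**Example 1 (Input limits).** Let $\Psi_u$ be the map that recovers the input from the flat output, and let $U$ be the input set. Take for $\phi_i$ the signed distance to the boundary of $\{(\xi,v):\Psi_u(\xi,v)\in U\}$, positive inside. Assumption (i) holds when $U$ is convex and $\Psi_u$ is affine in $v$. Away from singularities, this covers integrator chains, unicycles driven by acceleration and turn rate ($q=2$), and quadrotors at fixed yaw ($q=4$).

**Definition 1 (Robust solutions).** A curve is *$M$-smooth* if its derivatives of orders $1,\dots,q$ have maximum norm at most $M$. Let $M\ge2\rho$ and $w\le s\le\rho$. A solution of (3) is *$(\rho,s)$-robust* if its curves are $M$-smooth and satisfy the constraints in the stronger form

$$\phi_i\ge\rho,\qquad g_{i,n}\ge\rho,\qquad |z^i(t)-z^j(t)|\ge s .$$

The agents know $\rho,s,w,M$, and $L$. A *constant* is a positive number that depends only on $d$, $q$, and $M/\rho$, and the same holds for the constants in $O(\cdot)$. Running times count arithmetic operations and evaluations. An evaluation computes $g_{i,n}$, $\varrho_{i,n}$, and the infimum of $\phi_i$ on one piecewise polynomial window.

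Two agents are *neighbors* if their initial positions are within $10MT$ in the maximum norm. By (iv), each agent has $O(T^d)$ neighbors. Wherever $\rho$ is not displayed below, lengths are scaled so that $\rho=1$.

## IV. Lattice Trees and Single-Agent Search

All agents draw their curves from one lattice. This makes the pruning of a search tree exact. It also leaves only boundedly many ways to cross a cell, which weaving will require.

For a curve $o$, let $\|o\|_q$ be the largest essential supremum of $\|o^{(r)}\|$ over $0\le r\le q$. Fix a nondecreasing piecewise polynomial $\sigma\in C^q(\mathbb R)$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $S:=\|\sigma\|_q\ge1$, and define the constants

$$
\tau:=\frac1{12dM},\qquad
\delta:=\frac{\tau^q}{24\cdot2^qS},\qquad
h:=\Bigl\lceil\frac{4M(q+1)}{\delta}\Bigr\rceil^{-1},\qquad
\gamma:=\frac{\delta h^q}{2^q\,q!}. \tag{4}
$$

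In particular, $\delta\le1/8$. We call $[mh,(m+1)h]$ *step $m$*. There are $D:=T/h$ steps.

**Definition 2 (Columns and cells).**

(i) A *lattice curve* is a $2M$-smooth curve of class $C^{q-1}$ that, on each step $m$, is a polynomial in $t/h-m$ of degree at most $q$ with coefficients in $\gamma\mathbb Z^d$. This polynomial is its *piece* on the step.

(ii) A *column* of agent $i$ is a lattice curve $y$ on $[0,T]$ with $\|\operatorname{jet}y(0)-\xi_i\|\le\delta$, along which $\phi_i\ge1/2$ and every $g_{i,n}\ge1/2$.

(iii) A *cell* is a pair of a step $m$ and a half-open cube of the unit grid of $\mathbb R^d$. A column $y$ *occupies* the cell $\kappa$, written $\kappa\in y$, if $y(mh)$ lies in its cube.

Every column of agent $i$ occupies exactly $D$ cells. Their centers lie within $R:=2MT+2$ of the initial position of the agent. Agents that can occupy a common cell are therefore neighbors.

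**Proposition 1.**

*(i) If $z$ is a robust solution, each agent $i$ has a column $y_i^*$ with $\|\operatorname{jet}y_i^*(t)-\operatorname{jet}z^i(t)\|\le\delta$ for all $t$.*

*(ii) Given prices $p_\kappa$ on the cells, a column that minimizes $J_i(y)+\sum_{\kappa\in y}p_\kappa$ can be found by one tree search with $O(T^{d+1})$ operations.*

## V. Near-Optimal Coordination Above the Threshold

### A. Overview

A robust solution places $O(s^{-d})$ agents in each cell. In Section V-B, each agent generates a short list of columns under rents. On average over the lists, the cost is near-optimal and the occupancy is still $O(s^{-d})$. In Section V-C, each agent selects one column from its list, so that no cell holds more than $K$ agents. Section V-D makes the selected columns collision-free when $K$ is a small multiple of $w^{-d}$.

The selection succeeds when $K\log(Ks^d)$ exceeds a multiple of $\log T$. This is the origin of the quantity (2).

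### B. Multiplicative Rents

Let

$$k:=\lceil4\sqrt d/s\rceil^d,\qquad a:=1+\frac1{2k},\qquad \eta:=\frac{Lh}4 .$$

The negotiation runs in passes $b=1,\dots,B$. In pass $b$, agent $i$ announces to its neighbors a column

$$y_{i,b}\in\arg\min_y\Bigl\{J_i(y)+\eta\,2^{-b}\sum_{\kappa\in y}a^{\nu_\kappa}\Bigr\}. \tag{5}$$

The *load* $\nu_\kappa$ is the number of columns announced so far, in any pass, that occupy $\kappa$. A rent thus grows by the factor $a$ with each use and halves after each pass.

Neighbors take turns, in any order, and an agent begins a pass once its neighbors have completed the previous one. Agents that are not neighbors may act simultaneously.

**Proposition 2.** *There is a constant $C_2$ such that, for every $(\rho,s)$-robust solution $z$ and every $B\ge1$, after $B$ passes*

$$
\frac1B\sum_{b=1}^B\sum_iJ_i(y_{i,b})\le\Phi(z)+\tfrac38L_\Phi\,\rho ,
\qquad
\max_\kappa\nu_\kappa\le C_2\,k\,(B+\log T).
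$$

**Remark 1.** The rent in (5) depends on the total load of a cell. The separation rows in the master problem of [1] each involve two agents, so they allow any number of agents to place weight $1/2$ on the same cell. They give no load bound of this kind.

### C. Local Selection

Each agent draws an index $b_i$ uniformly modulo $B$. For each residue $j$, *selection $j$* consists of the columns $y_{i,\,b_i+j}$. A cell is *crowded* if at least $K$ columns of some selection occupy it.

While a crowded cell exists, the agents that announced a column through it redraw their indices. The next cell to treat is chosen by any rule that depends only on which cells are crowded.

**Proposition 3.** *There is a constant $C_3$ with the following property. Let $B=\lceil\log T\rceil$, let all loads be at most $\mu B$, and let the positive integer $K$ satisfy*

$$K\log\frac{K}{e\mu}\ge C_3\log T . \tag{6}$$

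*Then the procedure ends almost surely, and each cell causes at most one redraw in expectation. At the end, each $b_i$ is uniformly distributed.*

### D. Weaving

The selected columns still collide, and several may coincide for a long time. The next result removes all collisions.

**Proposition 4.** *There is a constant $c_4$ with the following property. Let $y_1,\dots,y_N$ be columns of the respective agents, at most $K$ of which occupy any cell, and let $w\le c_4K^{-1/d}$. Then (3) has a feasible solution $\hat z$ with*

$$\|\hat z^i-y_i\|_q\le3/8\qquad\text{for all }i .$$

*It can be computed with messages between neighbors and $T^{O(1)}$ operations per agent.*

Agents that share their current and next pieces travel as one rigid platoon, on a grid of spacing proportional to $K^{-1/d}$. The number of platoons in a region is bounded independently of $K$, so small shifts keep the platoons apart. At the start of each step, the agents change platoons in four synchronized moves. The number of moves does not grow with $K$, and hence neither do the derivatives of the perturbation.

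### E. Protocol and Guarantee

**Algorithm 1** (at agent $i$)

1. Set $B:=\lceil\log T\rceil$ and $K:=\lfloor(c_4/w)^d\rfloor$.
2. For $b=1,\dots,B$, wait for a turn, solve (5), and announce $y_{i,b}$.
3. Draw $b_i$, and take part in redraws until no cell is crowded.
4. Take the column of selection $0$. If the team can sum $B$ numbers over all agents, take the column of the cheapest selection instead.
5. Weave the chosen columns by Proposition 4.

**Theorem 1.** *Under assumptions (i) to (iv), there is a constant $C_1=C_1(d,q,M/\rho)$ with the following property. Suppose that*

$$s\ge C_1w\qquad\text{and}\qquad(\rho/w)^d\log(s/w)\ge C_1\log T , \tag{7}$$

*and that (3) has a $(\rho,s)$-robust solution $z$. Then Algorithm 1 almost surely returns a feasible solution $\hat z$, and*

$$\Phi(\hat z)\le\Phi(z)+L_\Phi\,\rho . \tag{8}$$

*With the cheapest selection, (8) holds for every output. With selection $0$, only neighbors communicate and (8) holds in expectation. Each agent performs $\lceil\log T\rceil$ tree searches and $T^{O(1)}$ operations in expectation, independently of $N$.*

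For $s=\rho$, this is the bound whose existence is shown in [1, Prop. 1], and the bound of [1, Prop. 5] without the gap $\Gamma$. The general cost aggregators of [1], such as the maximum of the costs, can be treated at the price of a factor $1+\varepsilon$ and one centralized linear program.

**Corollary 1.** *Let all $J_i$ be nonnegative, and let $\Phi=\max_l\sum_i\alpha_{li}J_i$ for a given nonnegative matrix $(\alpha_{li})$. Put $L_\Phi:=TL\max_l\sum_i\alpha_{li}$. For each $\varepsilon\in(0,1]$, under (i) to (iv) and (7) with $C_1$ also depending on $\varepsilon$, the following holds. If a $(\rho,s)$-robust solution $z$ exists, a feasible solution of cost at most $(1+\varepsilon)\Phi(z)+L_\Phi\rho$ can be found in expected polynomial time.*

## VI. Intractability Below the Threshold

The second condition in (7) can be weakened by at most a constant factor, even for a centralized planner that ignores the cost. The hard instances use the integrator chain $\|z^{(q)}\|\le2\rho$, zero costs, and a time-varying free space for each agent, as allowed in [1, Example 1]. They satisfy (i) to (iv), have $N\le T$, and are described by polynomially many polynomial pieces.

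**Theorem 2.** *Fix $d\ge2$, $q\ge1$, $\rho=1$, and $M\ge2$. There is $c_1=c_1(d,q)>0$ with the following property. Let $w=w(T)$ and $s=s(T)$ be rational and computable in time polynomial in $T$, and suppose that for all large $T$*

$$2w\le s\le\rho\qquad\text{and}\qquad(\rho/w)^d\log(s/w)\le c_1\log T .$$

*Consider the task of distinguishing instances of (3) with a $(\rho,s)$-robust solution from instances with no feasible solution.*

*(i) The task has no randomized polynomial-time algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$.*

*(ii) If $s/w$ is bounded, the task is NP-hard.*

*The same holds for the task of finding a feasible solution when a robust one exists.*

The framework of [1] also admits predicates that hold robots together. For these, neither small bodies nor a large slack restores tractability.

**Proposition 5.** *Let $w=0$, fix $R_c\ge200\rho$, and add to (3) the tethers $|z^i(t)-z^{i+1}(t)|\le R_c$ for $i<N$. It is NP-hard to distinguish instances with a $(\rho,\rho)$-robust solution in which consecutive agents stay within $160\rho$ from instances with no feasible solution.*

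## VII. Conclusion

We determined, up to constant factors, the margin at which near-optimal coordination under separation constraints becomes tractable in the model of Section III. Once the benchmark spacing is a large constant multiple of the body diameter, the boundary is $(\rho/w)^d\log(s/w)\asymp\log T$. Above it, a logarithmic number of priced searches per robot suffices for a team of any size. Below it, no efficient planner guarantees feasibility, under standard complexity assumptions.

The result has several limitations. The constant $C_1$ is large and grows with $M/\rho$, and we make no claim about performance at practical parameters. Algorithm 1 differs from the protocol implemented in [1] and addresses a single planning horizon. The lower bound uses moving obstacles specific to each robot, so shared static scenes may need less margin. Finally, Theorem 1 does not cover benchmarks whose spacing $s$ is close to $w$.

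## Appendix: Proofs

Throughout, $\rho=1$ and $M\ge2$. Notation introduced within a proof is local to it.

### A. Proof of Proposition 1

(i) We drop the index $i$. Extend $z$ to $[-qh,0]$ by keeping its jet at $0$ and setting $z^{(q)}(-t):=z^{(q)}(t)$. By Taylor's formula, the derivatives of orders $1,\dots,q$ of the extension are at most $Me^{qh}\le2M$.

Let $B_q$ be the cardinal B-spline of degree $q$, supported on $[0,q+1]$. Its integer translates are nonnegative and sum to one. The polynomial pieces of $q!B_q$ have integer coefficients, and $B_q'(x)=B_{q-1}(x)-B_{q-1}(x-1)$ [17]. For $-q\le j<D$, let $c_j$ be a point of $q!\gamma\,\mathbb Z^d$ nearest to $z(jh)$, and put

$$y(t):=\sum_jc_j\,B_q(t/h-j).$$

This curve is $C^{q-1}$, and its pieces have coefficients in $\gamma\mathbb Z^d$.

Let $t$ lie in the interior of step $m$, and let $0\le r\le q$. Then $y^{(r)}(t)$ is a convex combination of the backward differences $h^{-r}\nabla^rc_j$ with $m-q+r\le j\le m$. By (4), each differs from $h^{-r}\nabla^rz(jh)$ by at most $2^{r-1}q!\gamma h^{-r}\le\delta/2$. The latter difference is an average of $z^{(r)}$ over $[(j-r)h,jh]$. Hence $y^{(r)}(t)$ is within $\delta/2$ of an average of values $z^{(r)}(t')$ with $|t'-t|\le(q+1)h$.

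For $r<q$, these values are within $2M(q+1)h\le\delta/2$ of $z^{(r)}(t)$. This gives $\|\operatorname{jet}y-\operatorname{jet}z\|\le\delta$, and every $g_n$ is at least $1-\delta$ along $y$.

For $r=q$, the averaged values are $z^{(q)}(|t'|)$, and $|t'|$ is also within $(q+1)h$ of $t$. By robustness and the Lipschitz property, almost every such value $v$ satisfies $\phi(\operatorname{jet}z(t),v)\ge1-\delta/2$. By convexity, so does their average. Therefore

$$\phi\bigl(\operatorname{jet}y(t),y^{(q)}(t)\bigr)\ge1-\delta/2-\delta\ge1/2 .$$

Finally, the derivatives of $y$ of orders $1,\dots,q$ are at most $M+\delta\le2M$. Thus $y$ is a column.

(ii) At an integer time, the jet of a column lies in a fixed lattice. Its position is within $R$ of the start and its other entries are bounded, which leaves $O(T^d)$ possible jets. Each jet has $O(1)$ lattice continuations over the next window.

Curves with equal jets at an integer time can be spliced there. The constraints, costs, and prices all decompose over windows. A search that starts from the admissible initial jets and retains one cheapest prefix per jet and depth is therefore exact. It uses $O(T^{d+1})$ operations. ∎

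### B. Proof of Proposition 2

Let $y_i^*$ be the columns of Proposition 1(i). If $y_i^*$ occupies a cell at step $m$, then $z^i(mh)$ lies in the concentric cube of side $3$. That cube splits into $k$ cubes of Euclidean diameter less than $s$. Hence at most $k$ of the columns $y_i^*$ occupy any cell.

Let $\psi_b(\kappa)$ be the value of $a^{\nu_\kappa}-1$ after pass $b$, with $\psi_0=0$. Let $\Delta_{i,b}(\kappa)$ be its increase caused by $y_{i,b}$. A column added at load $\nu$ causes the increase $a^\nu/(2k)$. Comparing $y_{i,b}$ with $y_i^*$ in (5), and using that loads only grow, we obtain

$$
J_i(y_{i,b})+2k\eta2^{-b}\sum_\kappa\Delta_{i,b}(\kappa)
\le J_i(y_i^*)+\eta2^{-b}\Bigl(D+\sum_{\kappa\in y_i^*}\psi_b(\kappa)\Bigr). \tag{9}
$$

*Cost.* Put $\Psi_b:=\sum_\kappa\psi_b(\kappa)$. Summing (9) over $i$ gives

$$
\sum_i\bigl(J_i(y_{i,b})-J_i(y_i^*)\bigr)
\le k\eta\bigl(2^{-(b-1)}\Psi_{b-1}-2^{-b}\Psi_b\bigr)+\eta2^{-b}ND .
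$$

The first term on the right telescopes over $b$ to a nonpositive number. The second sums to at most $\eta ND=L_\Phi/4$. Since $\sum_iJ_i(y_i^*)\le\Phi(z)+\delta L_\Phi$ and $\delta\le1/8$, the cost bound follows.

*Load.* Fix a cell $\kappa_0$ with center $x_0$, and let $\omega(x):=\exp(-\|x-x_0\|/(5R))$. Write $\omega_\kappa$ for its value at the center of $\kappa$, and $\omega_i$ for its value at the initial position of agent $i$.

If agent $i$ can occupy $\kappa$, these two weights differ by a factor of at most $\vartheta:=e^{1/5}$, and $\vartheta^2\le3/2$. By assumption (iv), $W:=\sum_i\omega_i=O(T^d)$.

The jets of two columns of one agent differ by $O(T)$, so their costs differ by $O(LT^2)$. Thus (9) implies, for some $X=O(T^2)$,

$$2k\sum_\kappa\Delta_{i,b}(\kappa)\le\sum_{\kappa\in y_i^*}\psi_b(\kappa)+2^bX .$$

Multiply by $\omega_i$ and sum over $i$. With $\Omega_b:=\sum_\kappa\omega_\kappa\psi_b(\kappa)$, we get

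$$2k\vartheta^{-1}(\Omega_b-\Omega_{b-1})\le k\vartheta\,\Omega_b+2^bXW .$$

Hence $\Omega_b\le4\Omega_{b-1}+3\cdot2^bXW$, and so $\Omega_B\le3\cdot4^BXW$. Since $\omega_{\kappa_0}=1$ and $\log a\ge1/(3k)$,

$$\nu_{\kappa_0}\le3k\log\bigl(1+3\cdot4^BXW\bigr)=O\bigl(k(B+\log T)\bigr).\qquad∎$$

### C. Proof of Proposition 3

We use the theorem of Moser and Tardos [13] in the following form. Consider finitely many events determined by independent random variables. Suppose that each has probability at most $p$ and shares variables with at most $\Delta\ge1$ others, where $ep(\Delta+1)\le1$. Repeatedly redraw the variables of any event that holds. Then each event is redrawn at most $1/\Delta$ times in expectation.

Our events are "$\kappa$ is crowded", for the cells of positive load. For a fixed selection, the number of its columns in $\kappa$ is a sum of independent indicators with mean $\nu_\kappa/B\le\mu$. It reaches $K$ with probability at most $\mu^K/K!\le(e\mu/K)^K$. By (6), we may take $p=BT^{-C_3}$.

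Two events share a variable only if the centers of their cells are within $2R$. We may therefore take $\Delta=\lceil4R+1\rceil^dD=O(T^{d+1})$. As $T\ge2$, the condition of the theorem holds for a large constant $C_3$.

Adding the same residue to every draw and redraw preserves their joint distribution. It only permutes the selections, so it changes neither the crowded cells nor the sequence of redraws. The distribution of the final indices is thus invariant under a common shift, and each index is uniform. ∎

### D. Proof of Proposition 4

We first construct offsets $o_i$ with $\|o_i\|_q\le\delta$ such that the curves $y_i+o_i$ are separated. We then correct the initial jets.

*Types.* The *type* of a piece is the list of its nonconstant coefficients. Number the possible types $1,\dots,E$, where $E\le(4M/\gamma+1)^{dq}$. A piece is determined by its type together with its initial point, or with its final point. Both points lie in $\gamma\mathbb Z^d$. At most $K$ agents share a piece on any step.

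*Scales.* A *move* of duration $\theta\le1$, starting at time $t_0$, carries an offset from $o^-$ to $o^+$ along

$$o^-+\sigma\bigl((t-t_0)/\theta\bigr)(o^+-o^-).$$

Its norm $\|\cdot\|_q$ is at most $2S\theta^{-q}\max\|o^\pm\|$, and consecutive moves join in class $C^q$. With $Z:=(6/\gamma+1)^dE^2$, define in order

$$
\begin{aligned}
r_1&:=\min\Bigl\{\frac{\gamma}{2E},\ \frac{\delta(h/2)^q}{8SE}\Bigr\},&
\theta_1&:=\frac{r_1}{80M},\\
r_2&:=\frac1{E+2}\min\Bigl\{\frac{r_1}{10},\ \frac{\delta\theta_1^q}{4S}\Bigr\},&
\theta_2&:=\frac{r_2}{12M},\\
r_3&:=\frac{\delta\theta_2^q}{8S},&
r_4&:=\min\Bigl\{\frac{r_2}4,\ \frac{r_3^d}{8^{d+1}MZ}\Bigr\}.
\end{aligned}
$$

These constants do not depend on $K$. Put $n:=\lceil K^{1/d}\rceil$ and $r_5:=r_4/n$. The *sites* are the points of $r_5\{0,\dots,n-1\}^d$. There are at least $K$ of them, and they lie in $[0,r_4]^d$.

*Invariant.* Consider step $m$. Let $\beta_i^-,\beta_i,\beta_i^+$ be the types of $y_i$ on steps $m-1,m,m+1$, with the value $1$ for steps outside the horizon. Let $e_1,e_2$ be the first two coordinate vectors. We maintain that

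$$o_i(mh)=r_1\beta_i\,e_2+r_2\beta_i^-e_1+x_i , \tag{10}$$

where $x_i$ is a site, and that agents with the same piece and the same $\beta_i^-$ have distinct sites. For $m=0$, we give distinct sites to the agents on each piece.

*Step one: regrouping.* During $[mh,mh+4\theta_1]$, the first term of (10) stays fixed and the remainder makes four moves of duration $\theta_1$. The remainder will stay below $(E+2)r_2\le r_1/10$ in the maximum norm. The offset therefore has norm $\|\cdot\|_q$ at most $\delta/4+\delta/2$ on this interval.

For agents on different pieces, the points $y_i(mh)+r_1\beta_ie_2$ are at least $r_1$ apart in the maximum norm. Indeed, either the initial points agree and the types differ, or the initial points differ by at least $\gamma\ge2Er_1$. Each $y_i$ travels at most $8M\theta_1=r_1/10$ during the interval. Such agents thus remain $3r_1/5$ apart in the maximum norm.

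Now consider the agents on one piece. Their relative positions are the differences of their offsets. Divide them into groups according to $\beta_i^-$.

For the first move, choose pairwise disjoint sets of sites, one for each group and of the same size as that group. Send each group to its set by a bijection that minimizes the sum of squared Euclidean distances, as in [18]. Let $u$ and $u'$ be the relative sites of two members of a group before and after the move. Exchanging their targets cannot lower the sum, so $u\cdot u'\ge0$. For $0\le\lambda\le1$, it follows that

$$|(1-\lambda)u+\lambda u'|^2\ge\bigl((1-\lambda)^2+\lambda^2\bigr)r_5^2\ge r_5^2/2 .$$

Members of different groups differ by at least $r_2-r_4\ge r_5$ in the first coordinate. After this move, all agents on the piece have distinct sites $x_i'$.

Let $\Delta_i:=\beta_i^+-\beta_i^-$, so that $|\Delta_i|<E$. The other three moves add, in order,

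$$\frac{\Delta_ir_5}{4E}\,e_2,\qquad \Delta_ir_2\,e_1,\qquad-\frac{\Delta_ir_5}{4E}\,e_2 .$$

The points $r_2\beta_i^-e_1+x_i'$ are pairwise $r_5$ apart, and so are the points $r_2\beta_i^+e_1+x_i'$. During the second move, each remainder stays within $r_5/4$ of its point in the first family. During the fourth, it stays within $r_5/4$ of its point in the second. In both moves the separation is at least $r_5/2$.

During the third move, agents with equal $\Delta_i$ keep their relative position. For agents with $\Delta_i\ne\Delta_j$, the second coordinates differ by an integer multiple of $r_5$ plus $(\Delta_i-\Delta_j)r_5/(4E)$. Since $1\le|\Delta_i-\Delta_j|<2E$, they differ by at least $r_5/(4E)$.

The separation is therefore at least $r_5/(4E)$ throughout, and the offset ends at $r_1\beta_ie_2+r_2\beta_i^+e_1+x_i'$.

*Step two: travel.* The rest of the step is an interval $I$ of length at least $h/2$. A *platoon* consists of the agents with a given piece $y$, of type $\beta$, and a given next type $\beta^+$. Let $P(t)$ be $y(t)$ plus a single move, lasting all of $I$, from

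$$r_1\beta\,e_2+r_2\beta^+e_1\qquad\text{to}\qquad r_1\beta^+e_2+r_2\beta\,e_1 .$$

Let $\chi$ rise from $0$ to $1$ by a move during the first $\theta_2$ of $I$, stay at $1$, and fall to $0$ during the last $\theta_2$. The *center* of the platoon is $P(t)+\chi(t)u$, for a shift $u\in r_4\mathbb Z^d\cap[0,r_3]^d$ to be chosen. Agent $i$ is placed at the center of its platoon plus $x_i'$.

The long move, the term $\chi u$, and the site each have norm $\|\cdot\|_q$ at most $\delta/4$. Hence $\|o_i\|_q\le\delta$ on $I$. Both $P$ and the center are $3M$-Lipschitz in the maximum norm.

At the end of $I$, (10) holds for step $m+1$. Agents with the same piece on step $m+1$ and the same preceding type had the same piece on step $m$. Their sites are therefore distinct, and the invariant is restored.

We now choose the shifts so that the centers stay $2r_4$ apart in the maximum norm. At the start of $I$, two centers are at least $r_2$ apart, because either their pieces or their next types differ. The same holds at the end of $I$, because either their next pieces or their current types differ. (On the last step, the next piece is understood as the pair of the final point and the type $1$.) During the first and last $\theta_2$ of $I$, their distance is thus at least $r_2-6M\theta_2=r_2/2\ge2r_4$, for any shifts.

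On the remaining part of $I$ we have $\chi=1$. A center stays within $1$ of the initial point of its piece. A platoon therefore needs to avoid only those whose initial points are within $3$ of its own, and there are at most $Z$ of these.

Choose the shifts one at a time. For a nearby platoon with curve $P'$ and an already chosen shift $u'$, sample the $6M$-Lipschitz curve $P'+u'-P$ at time intervals of at most $r_4/(6M)$. This takes at most $7M/r_4$ samples. Exclude all shifts within $3r_4$ of a sample, at most $7^d$ per sample. Any remaining shift keeps the two centers $2r_4$ apart while $\chi=1$.

In total, at most $7^{d+1}MZ/r_4$ shifts are excluded, out of at least $(r_3/r_4)^d$. Since $d\ge2$,

$$7^{d+1}MZ\,r_4^{\,d-1}\le7^{d+1}MZ\,r_4<r_3^d ,$$

so a shift remains. Agents in different platoons are then at least $r_4$ apart on $I$, and agents in the same platoon are at least $r_5$ apart.

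Combining the two steps, the curves $y_i+o_i$ are always at distance at least

$$\frac{r_5}{4E}\ge c_4K^{-1/d},\qquad c_4:=\frac{r_4}{8E}.$$

*Step three: initial jets.* The vector $\xi_i-\operatorname{jet}(y_i+o_i)(0)$ has maximum norm at most $2\delta$. Let $p_i$ be the polynomial of degree less than $q$ with this jet at $0$. On $[0,1]$, $p_i$ and all its derivatives are at most $6\delta$. Define

$$\hat z^i(t):=y_i(t)+o_i(t)+\bigl(1-\sigma(t/\tau)\bigr)p_i(t).$$

Then $\operatorname{jet}\hat z^i(0)=\xi_i$. By Leibniz's rule and (4), the last term has norm $\|\cdot\|_q$ at most $2^qS\tau^{-q}\cdot6\delta=1/4$. Hence $\|\hat z^i-y_i\|_q\le3/8$. As a column has margin $1/2$, the curve $\hat z^i$ obeys the dynamics and the individual predicates.

For $t\ge\tau$ the last term vanishes, so the separation is at least $w$. For $t\le\tau$, each agent is within Euclidean distance $3M\sqrt d\,\tau\le1/4$ of its initial position. By assumption (iv), the separation is then at least $1/2\ge w$.

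Each step requires assignment problems among $O(T^d)$ neighbors, and a search over $O(1)$ shifts against $O(1)$ nearby platoons. This gives the stated work. ∎

### E. Proof of Theorem 1

By Proposition 2 with $B=\lceil\log T\rceil$, all loads are at most $\mu B$, where

$$\mu:=2C_2k\le2C_2(5\sqrt d/s)^d .$$

Since $w\le s/C_1\le1/C_1$, a large $C_1$ ensures $K\ge\frac12(c_4/w)^d\ge1$. Then $K/(e\mu)$ is at least a constant times $(s/w)^d$. As $d\ge2$ and $s/w\ge C_1$, it is at least $s/w$ for large $C_1$. By (7),

$$K\log\frac K{e\mu}\ge\tfrac12c_4^d\,w^{-d}\log(s/w)\ge\tfrac12c_4^d\,C_1\log T .$$

Thus (6) holds for large $C_1$, and Proposition 3 yields $B$ selections, each with fewer than $K$ columns in any cell.

Each announced column lies in exactly one selection. By Proposition 2, the average cost of the selections is at most $\Phi(z)+\frac38L_\Phi$. This bounds the cost of the cheapest selection. It also bounds the expected cost of selection $0$, because each $b_i$ is uniform.

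Since $w\le c_4K^{-1/d}$, Proposition 4 turns the selection into a feasible solution and raises its cost by at most $\frac38L_\Phi$. This proves (8). The work bound follows from Propositions 1(ii), 3, and 4, since an agent and its neighbors can reach only $O(T^{d+1})$ cells. ∎

### F. Proof of Corollary 1

By the proof of Proposition 1(ii), the columns of an agent are the paths through an acyclic graph of size $O(T^{d+1})$. Send one unit of fractional flow through the graph of each agent, with total occupancy at most $k$ in each cell. Minimize $\max_l\sum_i\alpha_{li}\bar J_i$, where $\bar J_i$ is the cost of the flow of agent $i$. This is a linear program of polynomial size. The columns $y_i^*$ show that its value is at most $\Phi(z)+L_\Phi/8$.

Decompose each flow into a distribution on polynomially many columns, and condition it on $J_i\le(1+\varepsilon)\bar J_i$. By Markov's inequality, this event has probability at least $\varepsilon/2$. Independent draws from the conditioned distributions have expected occupancy at most $\mu:=2k/\varepsilon$ in each cell.

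As in Appendix E, (6) holds once $C_1$ is large in terms of $\varepsilon$. The redrawing argument of Appendix C, applied to a single selection, then gives columns with fewer than $K$ in any cell. After weaving, the cost is at most

$$(1+\varepsilon)\bigl(\Phi(z)+\tfrac18L_\Phi\bigr)+\tfrac38L_\Phi\le(1+\varepsilon)\Phi(z)+L_\Phi .\qquad∎$$

### G. Proof of Theorem 2

We use the following consequence of the PCP theorem [21] and parallel repetition [22], in the form given by Feige [23]. There is an absolute constant $\alpha>0$ such that, for every $\ell\ge1$, a 3-CNF formula of size $m$ can be converted in time $m^{O(\ell)}$ into:

- a bipartite graph on $U\cup V$ in which each $v\in V$ has exactly $5^\ell$ neighbors, and
- a map $\pi_{uv}:\{1,\dots,7^\ell\}\to\{1,\dots,2^\ell\}$ for each edge $uv$.

A labeling of the vertices satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $2^{-\alpha\ell}$ of them.

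Fix a horizon $T$, to be specified at the end, and thereby $w$ and $s$. Put

$$k:=\lceil1/s\rceil^d,\qquad A:=\bigl\lceil3(5\sqrt d\,s/w)^d\bigr\rceil ,$$

and let $\ell$ be least with $2^{-\alpha\ell}\le1/(2A)$. Then $kA=O(w^{-d})$ and $\ell=O(\log(s/w))$. All constants in this proof depend only on $d$ and $q$.

*Meetings.* There is an agent $(c,u)$ for each *copy* $c\in\{1,\dots,k\}$ and each $u\in U$. It has an *option* $(c,u,a)$ for each label $a$ of $u$.

A *dispute* at $v\in V$ is a possibly empty set of at most $A$ pairs $(u,a)$, whose vertices $u$ are distinct neighbors of $v$ and whose projections $\pi_{uv}(a)$ are distinct. A *meeting* consists of a vertex $v$ and one dispute at $v$ for each copy. The option $(c,u,a)$ *attends* the meeting if $(u,a)$ belongs to the dispute of copy $c$.

There are at most $|V|(35^\ell+1)^{kA}$ meetings, and at most one option of each agent attends any meeting. We claim the following.

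(a) If the formula is satisfiable, the agents can choose options so that each meeting is attended by at most one chosen option per copy.

(b) Otherwise, for every choice of options, some meeting is attended by at least $kA/2$ chosen options.

For (a), use in every copy a labeling that satisfies all edges. The neighbors of $v$ then all project to the same label, so a dispute at $v$ contains at most one chosen pair.

For (b), call $v$ *split* in a copy if the labels chosen for its neighbors have at least $A$ distinct projections. If $v$ is not split, some label of $v$ satisfies at least a fraction $1/A$ of its edges. In each copy, the fraction of vertices that are not split is therefore at most $A2^{-\alpha\ell}\le1/2$. Hence some $v$ is split in at least $k/2$ copies. Take a dispute of $A$ chosen pairs in each of these copies, and the empty dispute in the others. This is the required meeting.

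*Geometry.* Assign to the copies the distinct points

$$\zeta_c\in2s\{0,\dots,\lceil1/s\rceil-1\}^d\subset[0,2]^d ,$$

in nondecreasing order of first coordinate. Number all options $1,\dots,Q$, copy by copy, with the options of each agent consecutive. Option $j$ has the *home* $10j\,e_1$. Each agent starts at rest at the home of its first option.

Each option $j$ receives a curve $\Gamma_j$ made of synchronized straight legs. Each leg follows the profile $\sigma$ and lasts $\lceil20SQ\rceil$ windows, so the curves are $1$-smooth. On the first leg, $\Gamma_j$ goes from the start of its agent to its home.

There follow four legs for each meeting. An attending option of copy $c$ goes from its home to $10j\,e_1+10e_2$, continues to $10e_2+\zeta_c$, and retraces these two legs. The other options stay at home. After the last meeting, all curves rest until time $T$.

The dynamics is $\phi_i(\xi,v):=2-\|v\|$, the costs are zero, and

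$$g_{i,n}(\operatorname{jet}z):=1-\max_{t\in[n,n+1]}\ \min_{j\text{ an option of }i}\|z(t)-\Gamma_j(t)\| .$$

Assumptions (i) to (iv) hold.

*Satisfiable formulas.* Let each agent follow the curve of its option from (a). Then $\phi_i\ge1$ and $g_{i,n}=1$. Two agents are at least $10$ apart, unless both are on the second or third leg of a meeting. In that case they belong to different copies $c>c'$, with options $j>j'$. Their relative position is

$$(1-\lambda)\,10(j-j')\,e_1+\lambda(\zeta_c-\zeta_{c'})$$

for some $\lambda\in[0,1]$. Both terms have nonnegative first coordinate, so the maximum norm of their sum is at least $\max\{10(1-\lambda),2s\lambda\}\ge s$. The solution is $(1,s)$-robust.

*Unsatisfiable formulas.* After the first leg, the curves of the options of one agent are pairwise at least $10$ apart, because at most one of them is away from home. In a feasible solution, each agent therefore stays within $1$ of a single such curve, by continuity. This defines a choice of options.

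By (b), at the middle of some meeting, at least $kA/2>(5\sqrt d/w)^d$ agents lie in the cube $10e_2+[-1,3]^d$. This cube splits into at most $(5\sqrt d/w)^d$ cubes of Euclidean diameter less than $w$. Two agents thus collide, and no feasible solution exists.

*Size.* The construction needs a horizon $T_0\ge N$ with

$$\log T_0=O\bigl(\ell\log m+\ell kA\bigr)\le C\bigl(\log m\cdot\log(s/w)+H\bigr)$$

for some constant $C\ge1$. Take $c_1:=1/(2C)$. Then $T_0\le T$ as soon as

$$2C\log m\cdot\log(s/w)\le\log T , \tag{11}$$

and the instance is built in time polynomial in $T$.

If $s/w$ is bounded, (11) holds for some $T=m^{O(1)}$, which proves (ii). In general, $H\le c_1\log T$ and $s\ge2w$ imply $s/w\le w^{-d}\le\log T$. Then (11) holds for some $T=m^{O(\log\log m)}$, which proves (i).

Finally, consider an algorithm that finds a feasible solution whenever a robust one exists. Read a choice of options from its output at the end of the first leg. Accept if every meeting is attended by fewer than $kA/2$ chosen options. A feasible output passes this test, and by (b) no output passes it for an unsatisfiable formula. ∎

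### H. Proof of Proposition 5

Take a 3-CNF formula with three distinct variables per clause. Agent $i$ represents clause $i$. Its options $a=1,\dots,7$ are the satisfying assignments of the variables of that clause, with homes $(100i+10a)e_1$. As in Appendix G, a first leg takes the options from the start of the agent to their homes.

There follow two legs for each variable. Each option has two branches, which go from its home to the home shifted by $\pm R_ce_2$ and back. The sign represents the value of the variable. If the option assigns this variable, delete the branch that contradicts it. All legs are synchronized and slow enough to be $1$-smooth. The dynamics is that of Appendix G, and the predicates keep each agent within $1$ of one of its branches.

If the formula is satisfiable, let all agents follow the options and signs of a satisfying assignment. The agents then differ only in the first coordinate, and consecutive agents differ by between $40$ and $160$. This is the required robust solution.

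Conversely, in a feasible solution each agent keeps one option, because the branches of different options differ by at least $10$ in the first coordinate. At the turning time of a variable, agents with opposite signs are at least $2R_c-2>R_c$ apart. The tethers therefore force a common sign. These signs form an assignment that agrees with the option of every agent, and so satisfies every clause. ∎
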